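\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\h}{\mathbf{H}}
\newcommand{\hh}{\hat{\mathbf{H}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\s}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mn}[1]{\bigl|\!\bigl|\!\bigl|#1\bigr|\!\bigr|\!\bigr|}

\newtheorem{theorem}{Theorem}[section]
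\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{OverSketched Newton with General Stragglers:\\ Convergence at Sharp Sketch Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OverSketched Newton assembles a sketched $d\times d$ Hessian from tiles, each of which averages the first $N$ of $N+e$ workers to finish. The known convergence guarantees require that all tiles lose the same sketches, and that the losses be independent of the sketches. We remove both requirements. Let $\kappa$ be the condition number. If each tile loses its own fraction $\zeta$ of workers, independently of the sketches, then sketch dimension
$O(d/\epsilon^2+\kappa d/\epsilon+\zeta\kappa^2d/\epsilon^2)$
gives linear-quadratic convergence with linear factor $\epsilon$. If an adversary inspects the sketches and deletes $e\le N$ of them, then $O((d+e)/\epsilon^2)$ suffices. We give matching lower bounds, and we also treat an adversary who controls every tile separately. The main tool is an extension of the optimal sparse subspace embedding theorem in which every sketch carries its own entrywise mask. For weakly-convex objectives we also improve the global rate and prove a local linear-quadratic rate.
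\end{abstract}

\section{Introduction}

Serverless platforms supply thousands of small, short-lived workers, and a few of these are usually much slower than the rest. Gupta, Kadhe, Courtade, Mahoney and Ramchandran \cite{osn} designed OverSketched Newton for this setting. The method compresses a square root of the Hessian with $N+e$ independent Count-Sketch matrices of width $b$. It cuts the Hessian into $b\times b$ tiles and assigns one worker to each pair of a tile and a sketch. A tile is finished once $N$ of its workers have reported. The number $m=Nb$ is the sketch dimension.

The analysis in \cite{osn} gives global linear and local linear-quadratic convergence. For a local linear factor $\epsilon$ it requires $m=\Omega(\kappa^2d^{1+\mu}/\epsilon^2)$, where $\mu>0$ is fixed. Later results reduce this to $m=O(d/\epsilon^2)$. Heidary \cite{heidary} proved that a stack of Count-Sketches is an optimal subspace embedding, and measuring errors in the Hessian norm removes $\kappa$ \cite{pw,lacotte}.

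These arguments take the computed Hessian to be $\A^T\s\s^T\A$, where $\s$ is a stack of $N$ independent Count-Sketches. The algorithm need not produce such a matrix, for two reasons. First, different tiles lose different workers. The assembled matrix is then not a Gram matrix, and it can be indefinite. Second, a worker's running time can depend on its input, so the surviving sketches need not be a fair sample.

\subsection{Main Contributions}

We analyze the matrix that the algorithm assembles. Call a straggler pattern \emph{oblivious} if it is independent of the current sketches, and \emph{synchronized} if it is the same in all tiles. Earlier convergence guarantees need both properties. Table~\ref{tab} shows what we prove when one or both are dropped.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Stragglers & Obtainable from earlier work & This paper\\
\midrule
oblivious and synchronized & $d/\epsilon^2$ \ \cite{heidary,pw} & the same\\
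oblivious & $q\kappa^2d/\epsilon^2$ \ (\cite{heidary}, tile by tile) & $d/\epsilon^2+\kappa d/\epsilon+\zeta\kappa^2d/\epsilon^2$\\
synchronized & union bound, needs $\zeta=O(\epsilon)$ & $(d+e)/\epsilon^2$ for all $\zeta\le1/2$\\
arbitrary & union bound, needs $\zeta=O(\epsilon/(\kappa q))$ & $\kappa^2q^2(b+e)/\epsilon^2$ for all $\zeta\le 1/2$\\
\bottomrule
\end{tabular}
\caption{Order of the sketch dimension that gives local linear factor $\epsilon$ in the Hessian norm, with failure probability $d^{-\tau}$ per iteration for a fixed $\tau>0$. Here $q=d/b$, $\zeta=e/(N+e)$ and $\log d\le b\le d/\log d$.}
\label{tab}
\end{table}

The upper bounds follow from Theorems~\ref{thm:acc} and~\ref{thm:local}. Theorem~\ref{thm:lower} shows that the second row is sharp, that the third is sharp when $\zeta b\ge4$, and that the fourth is sharp when in addition $e\ge b$. In particular, a single straggler per tile brings the condition number back into the sketch dimension. Section~\ref{sec:ex} shows how encoding the data once removes it again, even if an adversary stops a constant fraction of all workers.

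Our convergence theorems cover strongly-convex and weakly-convex objectives together. As in \cite{osn}, weakly-convex means convex but not strongly convex. In that case we drop one assumption of \cite{osn} and weaken another. We raise the guaranteed decrease per iteration from at most order $\kappa^{-3}$ to order $\kappa^{-2}$, and we obtain a local linear-quadratic rate.

\subsection{Related Work}

{\bf Sparse Subspace Embeddings:}
Nelson and Nguyen \cite{nn} conjectured that $O(\epsilon^{-1}\log d)$ Count-Sketches of total width $O(d/\epsilon^2)$ embed a $d$-dimensional subspace. After progress that includes \cite{cohen,cdd,tropp}, Heidary \cite{heidary} proved this. Our Lemma~\ref{lem:mask} recovers that theorem, up to constants, when all masks equal one. We take two ideas from \cite{heidary}: to view the error matrix as a multiplication operator on functions of low degree, and to make the dimension and the degree enter additively. The additive estimate there rests on the rank-one coefficients of the error matrix, which masks destroy. We use a commutator argument that works one row of the matrix at a time.

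{\bf Stragglers, Masks and Erasures:}
The OverSketch multiplication scheme \cite{oversketch} comes with a Frobenius-norm guarantee, which yields a spectral bound only for $m$ of order $d^2$. Masked covariance estimation \cite{lv,cgt} studies one mask applied to a sum of independent rank-one samples. Adversarial erasures have been analyzed for Gaussian frames and projections \cite{fm,wang,hx}, whose tails are light enough for a union bound over erasure sets. Count-Sketch has heavier tails. We use truncation and contraction instead, a device known from the analysis of trimmed means \cite{lm}.

{\bf Approximate Second-order Methods:}
The passage from an accurate Hessian to a convergence rate is well understood \cite{rm,pw,lacotte,osn}, and we follow those arguments. Sharp rates for other sketches \cite{less} and superlinear rates by Hessian averaging \cite{na} are also known. These works do not bound the error caused by tile-wise or adversarial losses. Liu and Roosta \cite{lr} study Newton-MR under general Hessian perturbations.

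\section{OverSketched Newton: An Overview}

The goal is to minimize a convex function $f:\R^d\to\R$. At the iterate $\w_t$ the method has the exact gradient $\g_t$ and a matrix $\A_t\in\R^{n\times d}$ with $\h_t=\nabla^2f(\w_t)=\A_t^T\A_t$. We omit $t$ when discussing one iteration.

{\bf Hessian computation:}
Let $d=qb$, $K=N+e$, $m=Nb$ and $\zeta=e/K$. Each iteration draws fresh Count-Sketch matrices $\s_1,\dots,\s_K\in\R^{n\times b}$. Their rows $\xi_{ki}$, for $k\in[K]$ and $i\in[n]$, are independent and uniform on the $2b$ signed coordinate vectors of $\R^b$. For a tile $(I,J)\in[q]^2$, let $\cT_{IJ}\subseteq[K]$ index the $N$ workers that report first. The assembled matrix has tiles
\[
\tilde\h_{IJ}=\frac1N\sum_{k\in\cT_{IJ}}\bigl(\A^T\s_k\s_k^T\A\bigr)_{IJ},
\]
and the master uses its symmetric part $\hh=(\tilde\h+\tilde\h^T)/2$. The family $(\cT_{IJ})$ is the straggler pattern. It may always depend on $\A$ and on earlier iterations. Unless it is oblivious, it may also depend on $\s_1,\dots,\s_K$ in any way.

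{\bf Model update:}
Let $r$ be the rank of the Hessian, which is constant under the assumptions below. Keep the $r$ largest eigenvalues of $\hh_t$, set the others to zero, and let $\B_t$ be the Moore--Penrose inverse of the result. The update is
\[
\w_{t+1}=\w_t-\alpha_t\B_t\g_t .
\]
If $f$ is strongly convex or the pattern is synchronized, the truncation does nothing and this is the direction used in \cite{osn}. With line search, $\alpha_t$ is the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:armijo}
f(\w_t-\alpha\B_t\g_t)\le f(\w_t)-\alpha\beta\,\g_t^T\B_t\g_t ,
\end{equation}
where $\beta\in(0,1/2]$ is fixed. We use this rule in the weakly-convex case as well, where \cite{osn} searches on $\|\nabla f\|_2^2$.

\section{OverSketched Newton with General Stragglers}

Throughout, $C$ and $c_0$ are positive absolute constants that may change from line to line. We fix a failure probability $\delta\in(0,1)$ and set
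\[
p=\lceil\log(d/\delta)\rceil+1,\qquad \bar d=d+p .
\]

\subsection{Hessian Approximation Guarantees}

We separate the error into a relative part and an additive part. Say that $\hh$ is \emph{$(\epsilon_1,\epsilon_2)$-accurate} if $\hh=\G+\bR$ for symmetric matrices satisfying
\[
(1-\epsilon_1)\h\preceq\G\preceq(1+\epsilon_1)\h,\qquad \|\bR\|_2\le\epsilon_2\|\h\|_2 .
\]

\begin{theorem}[\textbf{Accuracy of the assembled Hessian}]\label{thm:acc}
For every $\A$, with probability at least $1-\delta$, the matrix $\hh$ is $(\epsilon_1,\epsilon_2)$-accurate with the following parameters.
\begin{enumerate}
\item[(a)] For an oblivious pattern and any $e\ge0$,
\[
\epsilon_1=C\Bigl(\sqrt{\frac{\bar d}{m}}+\frac{\bar d}{m}+\frac pN\Bigr),\qquad
\epsilon_2=C\Bigl(\sqrt{\frac{\zeta\bar d}{m}}+\frac{\bar d}{m}+\frac pN\Bigr).
\]
\item[(b)] For all synchronized patterns simultaneously, if $e\le N$,
\[
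\epsilon_1=C\Bigl(\sqrt{\frac{\bar d+e}{m}}+\frac{\bar d}{m}+\frac pN\Bigr),\qquad \epsilon_2=0 .
\]
\item[(c)] For all patterns simultaneously, if $e\le N$,
\[
\epsilon_1=0,\qquad \epsilon_2=Cq\Bigl(\sqrt{\frac{b+e+p}{m}}+\frac pN\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:acc}.
\end{proof}

The number of tiles does not appear in part (a). Its proof works for every $b\ge1$, and even if every entry of the Hessian has its own stragglers. In part (b), each adversarial straggler costs as much as one extra dimension. A pattern that is both oblivious and synchronized reduces to part (b) with $e=0$.

\subsection{Convergence Guarantees}

{\bf Assumptions:}
\begin{enumerate}
\item $f$ is convex, non-constant, bounded below and twice differentiable. If $f$ is not strongly convex, its Hessian is continuous.
\item For some $\eta>0$ and all $\w$, every non-zero eigenvalue of $\nabla^2f(\w)$ is at least $\eta$.
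\item $\nabla^2f(\w)\preceq M\I$ for all $\w$.
\item $\nabla^2f$ is $L$-Lipschitz in the spectral norm.
\end{enumerate}
Every $\eta$-strongly convex function satisfies Assumption 2. Lemma~\ref{lem:cyl} shows that under Assumptions 1 and 2 the range $\cV$ of the Hessian does not depend on $\w$, and that $f$ has a minimizer $\w^*$. We write $\Pi$ for the orthogonal projection onto $\cV$. In the next two theorems, $(\epsilon_1,\epsilon_2)$ comes from any part of Theorem~\ref{thm:acc} that applies to the stragglers.

\begin{theorem}[\textbf{Global convergence for strongly- or weakly-convex $f$}]\label{thm:global}
Let Assumptions 1--3 hold, let $\kappa=M/\eta$, and suppose that $\epsilon:=\epsilon_1+\kappa\epsilon_2\le1/20$. Choose $\alpha_t$ by \eqref{eq:armijo}. For every $\w_t$, with probability at least $1-\delta$,
\[
f(\w_{t+1})-f(\w^*)\le(1-\rho)\bigl(f(\w_t)-f(\w^*)\bigr),\qquad
\rho=\frac{2\alpha_t\beta(1-3\epsilon)}{\kappa}\ge\frac{\beta}{\kappa^2}.
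\]
Hence $\|\g_T\|_2^2\le\kappa(1-\beta/\kappa^2)^T\|\g_0\|_2^2$ with probability at least $1-T\delta$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:global}.
\end{proof}

For strongly-convex $f$ this rate has the same order as that of \cite{osn}. For weakly-convex $f$, the theorem in \cite{osn} also needs Assumption 4, and it assumes that a fraction $\nu$ of the squared gradient norm lies in the range of the Hessian. The relative decrease of $\|\g_t\|_2^2$ that it guarantees is at most $\beta\nu^2\kappa^{-3}(1+L\|\g_0\|_2/M^2)^{-1}$.

\begin{theorem}[\textbf{Local convergence for strongly- or weakly-convex $f$}]\label{thm:local}
Let Assumptions 1, 2 and 4 hold, and take $\alpha_t=1$. Let $\gamma$ be the least non-zero eigenvalue of $\h_*=\nabla^2f(\w^*)$, let $\kappa=2\|\h_*\|_2/\gamma$, and suppose that $\epsilon:=\epsilon_1+\kappa\epsilon_2\le1/20$. Write $\Delta_t=\Pi(\w_t-\w^*)$ and $\|\y\|_*=\|\h_*^{1/2}\y\|_2$. If $\|\Delta_t\|_2\le\gamma/(8L)$, then with probability at least $1-\delta$,
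\begin{align}
\|\Delta_{t+1}\|_*&\le4\epsilon\,\|\Delta_t\|_*+\frac{L}{\gamma^{3/2}}\|\Delta_t\|_*^2,\label{eq:locH}\\
\|\Delta_{t+1}\|_2&\le3(\sqrt\kappa\,\epsilon_1+\kappa\epsilon_2)\|\Delta_t\|_2+\frac L\gamma\|\Delta_t\|_2^2 .\label{eq:loc2}
\end{align}
With probability at least $1-T\delta$, both bounds hold for all $t<T$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\|\Delta_0\|_*\le\gamma^{3/2}/(8L)$;
\item[(ii)] $\|\Delta_0\|_2\le\gamma/(8L)$ and $\sqrt\kappa\,\epsilon_1+\kappa\epsilon_2\le1/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:local}.
\end{proof}

Suppose that $\delta=d^{-\tau}$ and $\log d\le b\le d/\log d$. Then $p=O(b)$ and $p/N=O(d/m)$, and \eqref{eq:locH} gives Table~\ref{tab}. If $e\le q$, then $\sqrt{\zeta d/m}\le d/m$, so $m=O(d/\epsilon^2+\kappa d/\epsilon)$ suffices for oblivious patterns.

Case (ii) uses the norm and the starting region of \cite{osn}. There a linear factor $\epsilon$ costs $m=O((\kappa+\zeta\kappa^2)d/\epsilon^2)$ for every oblivious pattern, against $\kappa^2d^{1+\mu}/\epsilon^2$ in \cite{osn} for the synchronized ones alone.

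\begin{remark}
The theorems of \cite{osn} take $N+e=\Theta_\mu(1/\epsilon)$, with no factor $\log d$. This forces $b=\Omega(d^{1+\mu}/\epsilon)$, so one block is larger than the whole Hessian. Our bounds are aimed at $b\le d$, where the Hessian is split among workers.
\end{remark}

\subsection{Lower Bounds}

For invertible $\h$ with condition number $\kappa$, define
\[
\err=\|\h^{-1/2}\hh\h^{-1/2}-\I\|_2 .
\]
Accuracy implies $\err\le\epsilon_1+\kappa\epsilon_2$. For quadratic $f$ and invertible $\hh$, a unit step multiplies $\h^{1/2}\Delta_t$ by $\I-\h^{1/2}\hh^{-1}\h^{1/2}$, whose norm is at least $\err/(1+\err)$. So a step can contract all directions by a small factor only if $\err$ is comparably small.

\begin{theorem}[\textbf{Sharpness}]\label{thm:lower}
Let $q\ge4$ be even, $1\le e\le N$ and $\kappa\ge1$. In each case below there are a matrix $\A$, with $\h$ of condition number $\kappa$, and a pattern of the stated type for which $(\E\,\err^2)^{1/2}$ is at least
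\begin{enumerate}
\item[(a)] $c_0\bigl(\sqrt{d/m}+\kappa\sqrt{\zeta d/m}+\kappa d/m\bigr)$, for oblivious patterns;
\item[(b)] $c_0\sqrt{(d+e)/m}$, for synchronized patterns, if $\zeta b\ge4$;
\item[(c)] $c_0\,\kappa q\sqrt{e/m}$, for arbitrary patterns, if $\zeta b\ge4$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:lower}.
\end{proof}

The proof of Theorem~\ref{thm:acc} also bounds $(\E\,\err^4)^{1/4}$ by $\epsilon_1+\kappa\epsilon_2$. Wherever the two theorems agree up to a constant, the Paley--Zygmund inequality therefore gives the lower bound with constant probability. Note that $e/m\ge\zeta/b$. Against an adversary who controls a fixed fraction of the workers, adding workers cannot drive the error to zero.

\section{Example: Logistic Regression}\label{sec:ex}

For regularized logistic regression with data matrix $\X\in\R^{d\times n}$, the Hessian is $\A_t^T\A_t+\lambda\I$. Here $\A_t=\mathbf D_t\X^T$ with $\mathbf D_t$ diagonal. The master adds $\lambda\I$ exactly. This preserves $(\epsilon_1,\epsilon_2)$-accuracy, so both convergence theorems apply.

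The factors $\mathbf D_t$ and $\s_k^T$ act on the left of $\X^T$. A code applied to the columns of $\X^T$ therefore has to be computed only once. We use the product code of \cite{lsr}. Let $\Phi\in\R^{q\times2q}$ be a Vandermonde matrix with distinct nodes, and replace $\X^T$ by $\X^T(\Phi\otimes\I_b)$. Each sketch now has $4q^2$ workers, and each worker still multiplies two $b\times b$ blocks.

\begin{corollary}
Use this encoding with $2N$ sketches, and let an adversary who sees the sketches stop any one eighth of the workers. In exact arithmetic, the remaining results determine a matrix $\hh$ that is $(\epsilon_1,0)$-accurate with probability at least $1-\delta$, where
$\epsilon_1=C\bigl(\sqrt{\bar d/m}+b^{-1/2}+\bar d/m+p/N\bigr)$.
\end{corollary}
\begin{proof}
The results for one sketch form a $2q\times2q$ array in which any $q$ entries of a row or column determine the rest. If at most $q^2$ entries are missing, fewer than $q$ rows miss more than $q$ entries. We can complete the other rows, then all columns, and so recover $\A^T\s_k\s_k^T\A$. At most $Nq^2$ workers are stopped, so at least $N$ sketches are recovered. Average $N$ of them and apply Theorem~\ref{thm:acc}(b) with $e=N$.
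\end{proof}

\section{Proofs}

Write $\bE_k=\A^T(\s_k\s_k^T-\I)\A$, and let $\circ$ be the entrywise product. For a random matrix or scalar, put $\mn{\Z}=(\E\|\Z\|_2^{2p})^{1/2p}$. All three parts of Theorem~\ref{thm:acc} rest on the following estimate.

\begin{lemma}\label{lem:mask}
Let $\A\in\R^{n\times d}$ satisfy $\|\A\|_2\le1$. Let $\W_1,\dots,\W_K$ be deterministic symmetric $d\times d$ matrices with entries in $[-1,1]$, and suppose that $\sum_kW_k(u,v)^2\le s$ for all $u,v\in[d]$. Then for every integer $p\ge1$,
\[
\mn{\textstyle\sum_k\W_k\circ\bE_k}\le Cd^{1/2p}\Lambda_d(s),\qquad
\Lambda_d(s):=\sqrt{\frac{s(d+p)}{b}}+\frac{d+p}{b}+p .
\]
\end{lemma}

\begin{proof}
We work with real functions on the finite probability space of the $\xi_{ki}$. In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. For $\R^d$-valued functions, $\|\phi\|^2=\sum_v\|\phi_v\|^2$, and scalar operators act on each component.

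Call $x=(k,i)$ a \emph{site}. Let $P_x$ average over $\xi_x$, and let $Q_x=1-P_x$. For a set $\cS$ of sites, put $h_\cS=\prod_{x\in\cS}Q_x\prod_{x\notin\cS}P_x\,h$. These are the orthogonal components in the Hoeffding decomposition $h=\sum_\cS h_\cS$. We say that $h$ has \emph{degree at most $\ell$} if $h_\cS=0$ whenever $|\cS|>\ell$. Equivalently, $h$ is a sum of functions of at most $\ell$ sites each.

For $c\in[b]$, let $\xi_{xc}$ denote multiplication by the $c$-th coordinate of $\xi_x$, and define
\[
D_{xc}=\sqrt b\,P_x\xi_{xc}.
\]
Operators at different sites commute, and $D_{xc}$ does not raise the degree. The variables $\sqrt b\,\xi_{xc}$, $c\in[b]$, are centered and orthonormal. Hence $D_{xc}P_x=0$ and $D_{xc}D_{xc'}^*=1_{c=c'}P_x$. Moreover,
\begin{equation}\label{eq:basic}
\sum_c\|\xi_{xc}h\|^2=\|h\|^2,\qquad
\sum_c\|D_{xc}h\|^2\le\|Q_xh\|^2,\qquad
\sum_x\|Q_xh\|^2\le\ell\|h\|^2 .
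\end{equation}
The second relation is Bessel's inequality. The third holds when $h$ has degree at most $\ell$. Set
\[
\ell=2p,\qquad\theta=(d+\ell)/b,\qquad\Gamma=3(s+\ell+2\theta).
\]

{\bf Step 1: Sums of adjoints.}
For any functions $h_{xc}$,
\begin{equation}\label{eq:sk}
\Bigl\|\sum_{x,c}D_{xc}^*h_{xc}\Bigr\|^2\le\sum_{x,c}\|h_{xc}\|^2+\sum_{x,c,y,c'}\langle D_{yc'}h_{xc},D_{xc}h_{yc'}\rangle .
\end{equation}
This is a discrete analogue of the Skorokhod isometry \cite{nualart}. To prove it, expand the left side as $\sum\langle h_{xc},D_{xc}D_{yc'}^*h_{yc'}\rangle$. The terms with $x\ne y$ equal the corresponding terms of the last sum in \eqref{eq:sk}. The terms with $x=y$ add up to $\sum_{x,c}\|P_xh_{xc}\|^2$. In the last sum of \eqref{eq:sk}, the terms with $x=y$ add up to at least
\[
-\sum_{x,c,c'}\|D_{xc'}h_{xc}\|^2\ge-\sum_{x,c}\|Q_xh_{xc}\|^2 .
\]
Since $\|h\|^2=\|P_xh\|^2+\|Q_xh\|^2$, this proves \eqref{eq:sk}.

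In the rest of this proof, $\mu=(k,c)$ and $\nu=(k',c')$ range over $[K]\times[b]$. For $u\in[d]$ let
\[
a_{\mu u}=\sum_iA_{iu}D_{(k,i)c}.
\]
From $\|\A\|_2\le1$ and \eqref{eq:basic} we get, for $h$ of degree at most $\ell$,
\begin{equation}\label{eq:number}
\sum_{\mu,u}\|a_{\mu u}h\|^2\le\ell\|h\|^2 .
\end{equation}
Next apply \eqref{eq:sk} to $h_{(k,i)c}=A_{iu}h_\mu$. Its last sum becomes $\sum_{\mu,\nu}\langle a_{\nu u}h_\mu,a_{\mu u}h_\nu\rangle$. By Cauchy--Schwarz and $\sum_iA_{iu}^2\le1$, any functions $h_\mu$ satisfy
\begin{equation}\label{eq:create}
\Bigl\|\sum_\mu a_{\mu u}^*h_\mu\Bigr\|^2\le\sum_\mu\|h_\mu\|^2+\sum_{\mu,\nu}\|a_{\nu u}h_\mu\|^2 .
\end{equation}

{\bf Step 2: One row of the masks.}
Let $\phi$ be $\R^d$-valued of degree at most $\ell$. Fix $u\in[d]$ and put $F^u_{kj}=\sum_vA_{jv}W_k(u,v)\phi_v$. Since $\|\A\|_2\le1$, every scalar linear operator $Z$ satisfies
\begin{equation}\label{eq:F}
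\sum_j\|ZF^u_{kj}\|^2\le\sum_vW_k(u,v)^2\|Z\phi_v\|^2\le\|Z\phi\|^2 .
\end{equation}
In particular, $\sum_{k,j}\|F^u_{kj}\|^2\le s\|\phi\|^2$. For a family $z=(z_{xc})$ of one-site operators, define
\[
\mathsf T^z_{\mu u}\phi=\sum_jz_{(k,j)c}F^u_{kj}.
\]
We claim that for $z_{xc}=\xi_{xc}$, and also for $z_{xc}=Q_x\xi_{xc}$,
\begin{equation}\label{eq:T}
\sum_\mu\|\mathsf T^z_{\mu u}\phi\|^2\le\Gamma\|\phi\|^2 .
\end{equation}
We have $Q\xi=b^{-1/2}D^*+Q\xi Q$ and $\xi=Q\xi+b^{-1/2}D$. So it suffices to bound the left side of \eqref{eq:T} by $sb+\ell$, $d+\ell$ and $\ell$ times $\|\phi\|^2$ for $z=D^*$, $D$ and $Q\xi Q$, respectively.

For $z=D^*$, inequality \eqref{eq:sk} and Cauchy--Schwarz give
\[
\|\mathsf T^z_{\mu u}\phi\|^2\le\sum_j\|F^u_{kj}\|^2+\sum_{i,j}\|D_{(k,i)c}F^u_{kj}\|^2 .
\]
By \eqref{eq:F} and \eqref{eq:basic}, the sum over $\mu$ is at most $(sb+\ell)\|\phi\|^2$.

For $z=D$, the function $h_\mu=\mathsf T^z_{\mu u}\phi=\sum_vW_k(u,v)a_{\mu v}\phi_v$ has degree at most $\ell$. Using \eqref{eq:create} for each $v$, and then \eqref{eq:number},
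\[
\sum_\mu\|h_\mu\|^2=\sum_v\Bigl\langle\phi_v,\sum_\mu a_{\mu v}^*W_k(u,v)h_\mu\Bigr\rangle
\le\|\phi\|\Bigl((d+\ell)\sum_\mu\|h_\mu\|^2\Bigr)^{1/2}.
\]
Hence $\sum_\mu\|h_\mu\|^2\le(d+\ell)\|\phi\|^2$.

For $z=Q\xi Q$, note that $z_{xc}h_\cS$ vanishes if $x\notin\cS$ and equals $(\xi_{xc}h_\cS)_\cS$ if $x\in\cS$. Let $\cS_k=\{j:(k,j)\in\cS\}$. The components are orthogonal and each $\xi_{kj}$ is a unit vector, so
\[
\sum_c\|\mathsf T^z_{(k,c)u}\phi\|^2
\le\sum_\cS\E\Bigl\|\sum_{j\in\cS_k}(F^u_{kj})_\cS\,\xi_{kj}\Bigr\|_2^2
\le\sum_\cS|\cS_k|\sum_j\|(F^u_{kj})_\cS\|^2
\le\sum_\cS|\cS_k|\,\|\phi_\cS\|^2 .
\]
The last step is \eqref{eq:F}. The sum over $k$ is at most $\ell\|\phi\|^2$, which completes the proof of \eqref{eq:T}.

{\bf Step 3: A commutator estimate.}
For $z=\xi$ or $z=Q\xi$, define an operator on $\R^d$-valued functions by
\[
(\mathsf R^z\phi)_u=b^{-1/2}\sum_\mu a_{\mu u}^*\mathsf T^z_{\mu u}\phi .
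\]
For $\phi$ of degree at most $\ell$, inequalities \eqref{eq:create} and \eqref{eq:T} give
\[
b\|\mathsf R^z\phi\|^2\le d\Gamma\|\phi\|^2+\sum_{u,\mu,\nu}\|a_{\nu u}\mathsf T^z_{\mu u}\phi\|^2 .
\]
Operators at different sites commute, so
\begin{equation}\label{eq:comm}
a_{\nu u}\mathsf T^z_{\mu u}\phi=\mathsf T^z_{\mu u}(a_{\nu u}\phi)+1_{k=k'}\sum_iA_{iu}\,[D_{(k,i)c'},z_{(k,i)c}]\,F^u_{ki}.
\end{equation}
By \eqref{eq:T} and \eqref{eq:number}, the squared norms of the first term, summed over $u,\mu,\nu$, total at most $\ell\Gamma\|\phi\|^2$.

For the second term, \eqref{eq:basic} shows that $\sum_{c,c'}\|D_{xc'}z_{xc}h\|^2$ and $\sum_{c,c'}\|z_{xc}D_{xc'}h\|^2$ are both at most $\|h\|^2$. Thus $\sum_{c,c'}\|[D_{xc'},z_{xc}]h\|^2\le4\|h\|^2$. By Cauchy--Schwarz in $i$, the squared norms of the second term in \eqref{eq:comm} total at most $4\sum_{u,k,i}\|F^u_{ki}\|^2\le4ds\|\phi\|^2$.

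Altogether, $b\|\mathsf R^z\phi\|^2\le(d\Gamma+2\ell\Gamma+8ds)\|\phi\|^2$. Since $\Gamma\ge3s$,
\begin{equation}\label{eq:R}
\|\mathsf R^z\phi\|\le2\sqrt{\theta\Gamma}\,\|\phi\| .
\end{equation}

{\bf Step 4: The masked sum.}
Let $\mathsf X$ be multiplication by the symmetric random matrix $\sum_k\W_k\circ\bE_k$. Let $\mathbf C^k_{ij}$ be the matrix with $(u,v)$ entry $W_k(u,v)A_{iu}A_{jv}$, so that $(\mathbf C^k_{ij})^T=\mathbf C^k_{ji}$. Write $x=(k,i)$ and $y=(k,j)$. The matrix $\s_k\s_k^T$ has unit diagonal, and therefore
\[
\mathsf X=\sum_k\sum_{i\ne j}\mathbf C^k_{ij}\sum_c\xi_{xc}\xi_{yc}.
\]
For all $i$ and $j$, including $i=j$, define
\[
O_{xy}=\sum_c\bigl(\xi_{xc}P_x\xi_{yc}+\xi_{xc}Q_xP_y\xi_{yc}+Q_y\xi_{yc}\xi_{xc}Q_x\bigr).
\]
If $x\ne y$, then $O_{xy}=\sum_c\xi_{xc}\xi_{yc}$. On the diagonal, $O_{xx}=b^{-1}\sum_cD_{xc}^*D_{xc}+Q_x$, which has norm at most $2$ and equals $Q_xO_{xx}Q_x$. Summing the three parts of $\mathbf C^k_{ij}O_{xy}$ separately over all $k,i,j$ gives
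\[
\mathsf X=\mathsf R^{\xi}+(\mathsf R^{Q\xi})^*+\mathsf Y-\sum_{k,i}\mathbf C^k_{ii}O_{xx},
\qquad
\mathsf Y=\sum_{k,i,j,c}\mathbf C^k_{ij}\,Q_y\xi_{yc}\xi_{xc}Q_x .
\]

Let $\phi$ and $\psi$ have degree at most $\ell$. With $Z_{\mu u}=\sum_iA_{iu}\xi_{(k,i)c}Q_{(k,i)}$,
\[
\langle\psi,\mathsf Y\phi\rangle=\sum_{\mu,u,v}W_k(u,v)\langle Z_{\mu v}\psi_u,Z_{\mu u}\phi_v\rangle .
\]
As in \eqref{eq:number}, $\sum_{\mu,u}\|Z_{\mu u}h\|^2\le\ell\|h\|^2$ for $h$ of degree at most $\ell$. Cauchy--Schwarz then gives $|\langle\psi,\mathsf Y\phi\rangle|\le\ell\|\psi\|\|\phi\|$. Since $\|\mathbf C^k_{ii}\|_F\le1$, the diagonal sum contributes at most $2\sum_x\|Q_x\psi\|\|Q_x\phi\|\le2\ell\|\psi\|\|\phi\|$. Applying \eqref{eq:R} to $\mathsf R^\xi\phi$ and to $\mathsf R^{Q\xi}\psi$, we conclude that
\[
|\langle\psi,\mathsf X\phi\rangle|\le\bigl(4\sqrt{\theta\Gamma}+3\ell\bigr)\|\psi\|\|\phi\|\le C\Lambda_d(s)\|\psi\|\|\phi\| .
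\]

Finally, $\mathsf X$ raises the degree by at most two. Let $\mathbf e_u$ be a coordinate vector, viewed as a constant function. For $0\le j<p$ we may take $\phi=\mathsf X^j\mathbf e_u$ and $\psi=\mathsf X\phi$, and this yields $\|\mathsf X^p\mathbf e_u\|\le(C\Lambda_d(s))^p$. Hence
\[
\E\operatorname{tr}\Bigl(\sum_k\W_k\circ\bE_k\Bigr)^{2p}=\sum_u\|\mathsf X^p\mathbf e_u\|^2\le d\,(C\Lambda_d(s))^{2p}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:acc}}\label{pf:acc}

We may assume that $\|\A\|_2=1$. Our choice of $p$ gives $d^{1/2p}\le2$. By Markov's inequality, $\|\Z\|_2\le2\mn{\Z}$ except with probability $4^{-p}\le\delta/4$, so moment bounds suffice. Let $\U$ be an orthonormal basis of the column space of $\A$. A bound $\|\U^T\Z\U\|_2\le\epsilon_1$ for symmetric $\Z$ implies $-\epsilon_1\h\preceq\A^T\Z\A\preceq\epsilon_1\h$.

{\bf Part (a).}
Condition on the pattern, and let $\G=K^{-1}\sum_k\A^T\s_k\s_k^T\A$. Apply Lemma~\ref{lem:mask} to $\U$ with all-ones masks. It bounds the relative error of $\G$ by $C\Lambda_d(K)/K\le C\Lambda_d(N)/N$, which is the stated $\epsilon_1$.

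Let $\tilde\W_k$ take the value $1_{k\in\cT_{IJ}}-N/K$ throughout tile $(I,J)$. These matrices sum to zero, so $\tilde\h-\G=N^{-1}\sum_k\tilde\W_k\circ\bE_k$. Every entry satisfies
\[
\sum_k\tilde W_k(u,v)^2=N\zeta^2+e(1-\zeta)^2=\zeta N .
\]
Symmetrizing $\tilde\h$ replaces $\tilde\W_k$ by its symmetric part. By convexity, the sums of squares remain at most $\zeta N$. Lemma~\ref{lem:mask} gives $\mn{\hh-\G}\le C\Lambda_d(\zeta N)/N$, which is the stated $\epsilon_2$.

{\bf Part (b).}
We show that every matrix $\A$ with $\|\A\|_2\le1$ and $d'\le d$ columns satisfies
\begin{equation}\label{eq:adv}
\mn{\max_{|\cT|=N}\bigl\|\textstyle\sum_{k\in\cT}\bE_k\bigr\|_2}\le C\Lambda_{d'}(K)+\sqrt{2eK/b}.
\end{equation}
Part (b) follows by applying this to $\U$, dividing by $N$ and using $K\le2N$. For $e=0$, the bound is Lemma~\ref{lem:mask}, so let $e\ge1$.

For a unit vector $\y$, put $t_k(\y)=\y^T\bE_k\y$. The variables $\xi_{ki}^T\xi_{kj}$, $i<j$, are centered and uncorrelated, with variance $1/b$. Therefore $\E\,t_k(\y)^2\le2/b$. For $\lambda>0$ let $\varphi(t)=(|t|-\lambda)_+$. This function is $1$-Lipschitz, vanishes at zero, and is at most $t^2/(4\lambda)$. For every $\cT$ of size $N$ and every unit $\y$,
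\[
\sum_{k\notin\cT}|t_k(\y)|\le e\lambda+\sum_k\varphi(t_k(\y))\le e\lambda+\frac{K}{2b\lambda}+V,
\]
where $V=\sup_\y\bigl|\sum_k\bigl(\varphi(t_k(\y))-\E\varphi(t_k(\y))\bigr)\bigr|$.

Let $\sigma_k$ be independent random signs. The contraction principle \cite[Theorem 4.12]{lt} states that, for a bounded set of vectors $t\in\R^K$ and a convex increasing $\Psi:\R_+\to\R_+$,
\[
\E\,\Psi\Bigl(\tfrac12\sup_t\Bigl|\sum_k\sigma_k\varphi(t_k)\Bigr|\Bigr)\le\E\,\Psi\Bigl(\sup_t\Bigl|\sum_k\sigma_kt_k\Bigr|\Bigr).
\]
The $\bE_k$ are independent, so symmetrization followed by contraction gives $\mn{V}\le4\mn{\sum_k\sigma_k\bE_k}$. Conditionally on the signs, this is a masked sum with constant masks $\pm1$. Lemma~\ref{lem:mask} thus bounds both $\mn V$ and $\mn{\sum_k\bE_k}$ by $C\Lambda_{d'}(K)$. To obtain \eqref{eq:adv}, write $\sum_{k\in\cT}\bE_k=\sum_k\bE_k-\sum_{k\notin\cT}\bE_k$ and choose $\lambda=\sqrt{K/(2be)}$.

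{\bf Part (c).}
Let $Y_{IJ}$ be the largest value of $\|\tilde\h_{IJ}-\h_{IJ}\|_2$ over all choices of $\cT_{IJ}$. Apply \eqref{eq:adv} to the at most $2b$ columns of $\A$ in blocks $I$ and $J$. Since $(2b+p)/m\le3p/N$,
\[
\mn{Y_{IJ}}\le C\bigl(\sqrt{(b+e+p)/m}+p/N\bigr).
\]
For every pattern, $\|\hh-\h\|_2^2\le\|\tilde\h-\h\|_2^2\le\sum_{I,J}Y_{IJ}^2$. The triangle inequality in $L^p$, applied to these $q^2$ terms, finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:global}}\label{pf:global}

Two lemmas are needed here and in the next subsection. The first is an elementary relative of the cylinder theorems of Hartman--Nirenberg \cite{hn} and Sacksteder \cite{sack}. It shows that the constant $\nu$ of \cite{osn} can always be taken to be one.

\begin{lemma}\label{lem:cyl}
Under Assumptions 1 and 2, the range $\cV$ of $\nabla^2f(\w)$ does not depend on $\w$, and $f(\w)=f(\Pi\w)$. Consequently $\nabla f(\w)\in\cV$, the function $f$ is $\eta$-strongly convex on $\cV$, and $f$ attains its minimum.
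\end{lemma}
\begin{proof}
This is clear if $f$ is strongly convex. Otherwise the eigenvalues of the Hessian are continuous and avoid $(0,\eta)$, so its rank $r$ is constant. Fix $\w$, and let $\mathcal F=\{\w':\nabla f(\w')=\nabla f(\w)\}$. This set is closed and convex, because it consists of the minimizers of $\w'\mapsto f(\w')-\nabla f(\w)^T\w'$. By the constant rank theorem it is also a $C^1$ submanifold without boundary, with tangent space $\ker\nabla^2f(\w)$ at $\w$.

By convexity this tangent space contains $\mathcal F-\w$. So $\mathcal F$ is a full-dimensional submanifold of $\w+\ker\nabla^2f(\w)$. It is both open and closed there, and hence is the whole affine space. On $\mathcal F$ the function $f$ is affine and bounded below, so it is constant.

Now take $\z\in\ker\nabla^2f(\w)$ and any $\w'$. For all real $a$,
\[
f(\w'+a\z)\le\tfrac12f(\w+2a\z)+\tfrac12f(2\w'-\w)=\tfrac12f(\w)+\tfrac12f(2\w'-\w).
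\]
A convex function on $\R$ that is bounded above is constant. Thus $f$ is constant along $\z$ everywhere, and $\z\in\ker\nabla^2f(\w')$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $\h\succeq0$ have range $\cV$, rank $r\ge1$ and least non-zero eigenvalue $\lambda$, and let $\kappa\ge\|\h\|_2/\lambda$. Suppose that $\hh$ is $(\epsilon_1,\epsilon_2)$-accurate with $\epsilon=\epsilon_1+\kappa\epsilon_2\le1/20$. Form $\B$ from $\hh$ as in the model update, and let $\bar\B=\Pi\B\Pi$. Then, as operators on $\cV$,
\[
\|\h^{1/2}\bar\B\h^{1/2}-\I\|_2\le3\epsilon,\qquad
\|\bar\B\h-\I\|_2\le3(\sqrt\kappa\,\epsilon_1+\kappa\epsilon_2).
\]
\end{lemma}
\begin{proof}
Put $\omega=\kappa\epsilon_2$, so that $\hh=\G+\bR$ with $\|\bR\|_2\le\omega\lambda$. The matrix $\G$ has range $\cV$. By Weyl's inequality, the $r$ largest eigenvalues of $\hh$ are at least $0.95\lambda$, and the others have modulus at most $\omega\lambda$. The truncated matrix is therefore $\G+\bR'$ with $\|\bR'\|_2\le2\omega\lambda$, and $\|\B\|_2\le1/(0.95\lambda)$.

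Let $\Pi'$ project onto the range of $\G+\bR'$. Substituting $\G=(\G+\bR')-\bR'$ gives
\[
\V:=\G\B\G-\G=(\I-\Pi')\bR'(\I-\Pi')-\Pi'\bR'\Pi'+\bR'\B\bR' .
\]
The first two terms act on orthogonal subspaces, so $\|\V\|_2\le2\omega\lambda+4\omega^2\lambda/0.95\le2.25\,\omega\lambda$.

On $\cV$ we have $\bar\B=\G^{-1}+\G^{-1}\V\G^{-1}$ and $\|\h^{1/2}\G^{-1}\h^{1/2}-\I\|_2\le1.06\,\epsilon_1\le0.053$. The first quantity in the lemma is thus at most $1.06\,\epsilon_1+1.053^2\cdot2.25\,\omega\le3\epsilon$. Also, $\|\G^{-1}\h-\I\|_2\le1.06\sqrt\kappa\,\epsilon_1$ and $\|\G^{-1}\V\|_2\le2.4\,\omega$. The second quantity is thus at most
\[
1.06\sqrt\kappa\,\epsilon_1+2.4\,\omega\,(1+1.06\sqrt\kappa\,\epsilon_1)\le3(\sqrt\kappa\,\epsilon_1+\omega).\qedhere
\]
\end{proof}

We turn to the theorem, and work on the event of Theorem~\ref{thm:acc}. By Lemma~\ref{lem:cyl}, replacing $\B_t$ with $\bar\B_t$ changes neither side of \eqref{eq:armijo}. By Lemma~\ref{lem:pert}, the eigenvalues of $\bar\B_t$ on $\cV$ lie in $[(1-3\epsilon)/M,(1+3\epsilon)/\eta]$. Smoothness gives
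\[
f(\w_t-\alpha\bar\B_t\g_t)\le f(\w_t)-\alpha\Bigl(1-\frac{\alpha\kappa(1+3\epsilon)}2\Bigr)\g_t^T\bar\B_t\g_t .
\]
Since $\beta\le1/2$, it follows that $\alpha_t\ge1/((1+3\epsilon)\kappa)$.

Strong convexity on $\cV$ gives $\|\g_t\|_2^2\ge2\eta(f(\w_t)-f(\w^*))$. Hence \eqref{eq:armijo} implies
\[
f(\w_t)-f(\w_{t+1})\ge\frac{\alpha_t\beta(1-3\epsilon)}{M}\|\g_t\|_2^2\ge\rho\,\bigl(f(\w_t)-f(\w^*)\bigr),
\]
and $\rho\ge(1.7/1.15)\beta/\kappa^2\ge\beta/\kappa^2$. The last claim follows from a union bound over the iterations and the inequality $\|\g_T\|_2^2\le2M(f(\w_T)-f(\w^*))$. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{pf:local}

By Lemma~\ref{lem:cyl}, the derivatives of $f$ at $\w_t$ equal those at $\w^*+\Delta_t$, and we may work on $\cV$. Since $\|\h_t-\h_*\|_2\le\gamma/8$, we have $\frac78\h_*\preceq\h_t\preceq\frac98\h_*$. The condition number of $\h_t$ on $\cV$ is therefore at most $\kappa$, and Lemma~\ref{lem:pert} applies on the event of Theorem~\ref{thm:acc}.

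Assumption 4 gives $\g_t=\h_t\Delta_t+\z$ with $\z\in\cV$ and $\|\z\|_2\le\frac L2\|\Delta_t\|_2^2$. Thus
\[
\Delta_{t+1}=(\I-\bar\B_t\h_t)\Delta_t-\bar\B_t\z .
\]
We have $\|\bar\B_t\|_2\le1.15\cdot8/(7\gamma)\le2/\gamma$, so the second bound of Lemma~\ref{lem:pert} yields \eqref{eq:loc2}. The first bound yields
\[
\|(\I-\bar\B_t\h_t)\Delta_t\|_*\le3\epsilon\sqrt{9/7}\,\|\Delta_t\|_*,\qquad
\|\bar\B_t\z\|_*\le\tfrac87\cdot1.15\,\gamma^{-1/2}\|\z\|_2 .
\]
Together with $\|\Delta_t\|_2^2\le\|\Delta_t\|_*^2/\gamma$, these prove \eqref{eq:locH}.

In case (i), the starting condition implies $\|\Delta_0\|_2\le\gamma/(8L)$, and \eqref{eq:locH} contracts $\|\Delta_t\|_*$ by a factor of at most $1/5+1/8$. In case (ii), \eqref{eq:loc2} contracts $\|\Delta_t\|_2$ by a factor of at most $7/8$. In both cases the starting condition persists, and a union bound over $T$ iterations completes the proof. \qed

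\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Let $h=d/2$. For an integer $n_0\ge1$, let $\U\in\R^{n_0d\times d}$ have columns with disjoint supports, each with $n_0$ entries equal to $n_0^{-1/2}$. Take
\[
\A=\frac1{\sqrt2}\,\U\begin{pmatrix}\I_h&\I_h\\ \kappa^{-1/2}\I_h&-\kappa^{-1/2}\I_h\end{pmatrix},
\qquad \mathbf J=\begin{pmatrix}\I_h&0\\0&-\I_h\end{pmatrix}.
\]
The eigenvalues of $\h$ are $1$ and $1/\kappa$. For a unit vector $\z\in\R^h$, the vector $\y=(\z,-\z)/\sqrt2$ satisfies
\begin{equation}\label{eq:y}
\A\y=\kappa^{-1/2}\,\U(0,\z),\qquad\A\mathbf J\y=\U(\z,0),\qquad\err\ge\kappa\,|\y^T(\hh-\h)\y| .
\end{equation}

{\bf Part (a).}
Take $n_0=1$ and $\U=\I$. Tiles in the two diagonal $h\times h$ quadrants keep $\cT=\{1,\dots,N\}$, and all other tiles keep $\cT'=\{e+1,\dots,K\}$. With $s_k^\pm=(1_{k\in\cT}\pm1_{k\in\cT'})/2$,
\[
\hh-\h=\frac1N\sum_k\bigl(s_k^+\bE_k+s_k^-\mathbf J\bE_k\mathbf J\bigr).
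\]
Let $\Z_k'$ and $\Z_k''$ be the upper and lower diagonal quadrants of $\s_k\s_k^T-\I$. These $2K$ matrices are independent and centered. By \eqref{eq:y},
\[
\err\ge\|\mathbf Y\|_2,\qquad\mathbf Y=\frac1N\sum_k\bigl(s_k^+\Z_k''+\kappa s_k^-\Z_k'\bigr).
\]
Each of the quadrants has expected squared Frobenius norm $h(h-1)/b$. Also $\sum_k(s_k^+)^2\ge N/2$ and $\sum_k(s_k^-)^2=e/2$. Hence
\[
\E\|\mathbf Y\|_2^2\ge\frac{\E\|\mathbf Y\|_F^2}{h}\ge\frac{(h-1)(N+\kappa^2e)}{2bN^2}\ge\frac{d}{8m}(1+\zeta\kappa^2).
\]
For the remaining term, some bucket of $\s_1$ receives at least $h/b=q/2$ of the first $h$ rows. So $\|\Z_1'\|_2\ge q/2-1\ge q/4$ always. Since $\E[\mathbf Y\mid\Z_1']=\kappa\Z_1'/(2N)$, Jensen's inequality gives $\E\|\mathbf Y\|_2\ge\kappa d/(8m)$. This proves (a).

{\bf Biasing one entry.}
For (b) and (c), take $n_0=\lfloor\sqrt{\zeta b}/2\rfloor$, so that $\sqrt{\zeta b}/4\le n_0\le\sqrt{\zeta b}/2$. Let $u\not\equiv v\pmod h$. Columns $u$ and $v$ of $\A$ have disjoint supports of size $2n_0$, so $E_k(u,v)$ is a symmetric random variable. In each of the two columns, the $n_0$ entries that come from the first $h$ columns of $\U$ equal $(2n_0)^{-1/2}$. Call their rows heavy.

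There are $4n_0^2$ pairs of rows with one row in each support. Each pair shares a bucket with probability $1/b$, and these events are pairwise independent. A given pair is therefore the only one to share a bucket with probability at least $b^{-1}(1-4n_0^2/b)\ge1/(2b)$. Summing over the $n_0^2$ pairs of heavy rows, and using symmetry,
\[
\mathbb P\bigl(E_k(u,v)\le-1/(2n_0)\bigr)\ge n_0^2/(4b)\ge\zeta/64 .
\]

Split $[K]$ into $e$ groups, each of size at least $\lfloor1/\zeta\rfloor\ge2$. The adversary drops from each group an index $k$ that minimizes $E_k(u,v)$. The first value in a group is non-negative with probability at least $1/2$. There are at least $1/(4\zeta)$ other values, and independently one of them is at most $-1/(2n_0)$ with probability at least $1-\exp(-1/256)$. By symmetry, each group satisfies
\[
-\E\min=\tfrac12\E(\max-\min)\ge c_0/n_0 .
\]
The sum over all $k$ is centered, so
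\begin{equation}\label{eq:bias}
\E\bigl[\tilde H(u,v)-H(u,v)\bigr]\ge\frac{c_0e}{n_0N}\ge c_0\sqrt{e/m}.
\end{equation}
Dropping maximizers instead produces the opposite bias.

{\bf Part (b).}
Use the set chosen for one such entry in all tiles. Then $\hh=\tilde\h$, and $\err\ge\|\hh-\h\|_2$ because $\|\h\|_2=1$. So \eqref{eq:bias} gives the bound $c_0\sqrt{e/m}$. The Frobenius computation in part (a), with $\cT'=\cT$, gives $c_0\sqrt{d/m}$. The larger of the two proves (b).

{\bf Part (c).}
Let $\z$ have one entry $\sqrt{2/q}$ in each of its $q/2$ blocks. Then $\y$ has one entry $\pm q^{-1/2}$ in each block, and every tile contains exactly one pair $(u,v)$ from the support of $\y$. For the $q(q-2)$ tiles with $u\not\equiv v\pmod h$, bias that entry toward the sign of $y_uy_v$. For the other tiles use a fixed set, which gives no bias. By \eqref{eq:y} and \eqref{eq:bias},
\[
\E\,\err\ge\kappa\,\E\,\y^T(\tilde\h-\h)\y\ge c_0\,\kappa(q-2)\sqrt{e/m}.
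\]
Since $q-2\ge q/2$, this proves (c). \qed

\section{Conclusions}

OverSketched Newton keeps its global linear and local linear-quadratic rates when tiles lose different workers, and when the losses depend on the sketches. Oblivious tile-wise losses cost nothing in the dependence on $d$, but they make a dependence on the condition number unavoidable. Adversarial losses of whole sketches cost one dimension each. For an adversary who controls every tile, our bounds match when $e\ge b$ and $\zeta b\ge4$, and the sharp order for $e<b$ remains open. The lower bounds concern one step of the averaging rule of \cite{osn}. As Section~\ref{sec:ex} shows, other ways of organizing the workers can do better.

\end{document}
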